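# When extremum seeking learns uphill

Claude

*Autonomous unpublished manuscript*

### Ratchets and the sharp limits of gradient averaging

**Abstract.** We study scalar Lie bracket extremum seeking with sinusoidal dithers of period $T$ and a bounded, static $\mathcal C^1$ objective function. Its learning dynamics are commonly interpreted as descent on a local average of the objective. We show where this interpretation breaks down. Given a Lipschitz objective and a band of short periods of fixed relative width, we construct a static ripple of height $\mathcal O(T^{1/4})$ which steers all solutions to a small neighborhood of any prescribed point, for instance a global maximizer. Two matching bounds are proved. First, a ripple of smaller order cannot make a solution climb a fixed slope. Second, the worst ascent over unit distance, on the unit ball of the $\alpha$-Hölder norm, vanishes as $T\to0$ if and only if $\alpha>1/4$. Under a nonvanishing condition on the vector fields, square-wave dithers admit no such reversal.

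## 1 Introduction

Extremum seeking (ES) minimizes an unknown function $F$ by feeding its measured values into a periodically excited system. The motion of the state from one period to the next is called the *learning dynamics* (LD). The classical results [2], [3] and the Lie bracket approach [4], [5] explain the LD for a fixed smooth objective when the oscillations are small and fast.

Wildhagen, Michalowsky, Feiling and Ebenbauer [1] considered a finite dither period $T$. They expressed one step of the LD as an averaged gradient of $F$ plus a remainder, and proposed that ES minimizes a function $L_\omega$ in which local extrema of $F$ may be evened out. Later work supports this view. Mimmo, Marconi and Notarstefano [6] proved practical convergence for bounded perturbations of strictly quasi-convex functions, given a large enough dither and a small enough gain. Suttner and Krstić [7] treated source seeking despite local extrema. Williams [8] obtained the gradient flow of a smoothed objective as the averaged system for every locally Lipschitz $F$.

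In these results the objective is fixed before the time scales are separated, and the admissible gain in [6] depends on its Lipschitz constant. The analysis of Karafyllis and Krstić [9] avoids averaging theorems, but concerns smooth objectives with a single critical point.

A fine ripple, however, can have small height and a very large derivative. This leads to the following question: does ES still average such a ripple, or can the ripple drive the LD against the trend of $F$? We answer it for scalar systems, with sharp exponents.

First, we construct a ripple of height $\mathcal O(T^{1/4})$ which overrides the objective completely. No resonance is involved, since one ripple works for a whole band of frequencies. The mechanism is a ratchet, a phenomenon well known for driven particles in asymmetric potentials [10], [11].

Second, we derive an exact balance law for the LD, from which the state-transition matrix appearing in [1] has been eliminated. It bounds the ascent of every solution in terms of the local oscillation of $F$, and shows that the height $T^{1/4}$ is optimal.

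Third, we identify $1/4$ as the critical Hölder exponent. The defect in the balance law is cubic. Estimating it directly gives the exponent $1/3$, as in the energy conservation argument of Constantin, E and Titi [12]. To reach $1/4$, we show that the cubic term is non-resonant and remove it, in the spirit of Shatah's normal form method [13].

Section 2 provides a normal form and the balance law. Section 3 states the main results, Section 4 illustrates them, and Section 5 gives a summary. The proofs of the theorems are in the Appendix.

## 2 Preliminaries and Methods

### 2.1 Notation

We write $\|f\|$ for the supremum norm on $\mathbb R$, $\check f(y)=f(-y)$, and
$$[f]_\alpha=\sup_{0<|x-x'|\le1}\frac{|f(x)-f(x')|}{|x-x'|^\alpha}.$$
Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 Normal Form

As in [1], consider
$$\dot x=g_1(F(x))u_1(t)+g_2(F(x))u_2(t),\qquad x\in\mathbb R. \tag{1}$$
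Unless square waves are specified, the dithers are
$$u_1(t)=\sqrt\omega\sin\omega t,\qquad u_2(t)=\sqrt\omega\cos\omega t,\qquad T=2\pi/\omega.$$
We use two assumptions.

- *A1:* $g_1,g_2\in\mathcal C^1$ and $[g_1,g_2]=g_2'g_1-g_1'g_2>0$.
- *A2:* $F\in\mathcal C^1$ and $\|F\|\le B$.

The sign in *A1* is the one for minimization. Write $g_1=R\cos\Theta$ and $g_2=R\sin\Theta$ with $R>0$. Then $R^2\Theta'=[g_1,g_2]$, so $\Theta$ is increasing and bi-Lipschitz on compact intervals. In the variables $s=\omega t$ and $y=\sqrt\omega\int^x d\xi/R(F(\xi))$, system (1) becomes
$$\frac{dy}{ds}=\sin\big(s+\phi(y)\big),\qquad \phi(y)=\Theta(F(x(y))). \tag{2}$$
This is the bounded update law of [14]. Under *A2* we have $dx/dy\asymp\sqrt T$.

Solutions of (2) have speed at most one and do not cross. The period map $P:y(0)\mapsto y(2\pi)$ is thus increasing, and $P(y)$ depends only on $\phi$ on $[y-2\pi,y+2\pi]$. The *reflection* $y(s)\mapsto-y(s+\pi)$ maps solutions for $\phi$ to solutions for $\check\phi$.

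### 2.3 Excursions and a Balance Law

Along a solution of (2), the phase $\theta=s+\phi(y)$ has derivative $1+\phi'(y)\sin\theta$, so it crosses multiples of $\pi$ only upwards. The solution $Y_a$ with $Y_a(-\phi(a))=a$ decreases to $a$ while $\theta\in(-\pi,0)$ and increases while $\theta\in(0,\pi)$. We call this the *excursion* with turning point $a$.

Write the two times at which it passes a level $y>a$ as $-w-\sigma$ and $-w+\sigma$, and put
$$d=w-\phi(y),\qquad q=\frac{\sin d}{\sin\sigma}.$$
The phases at these times are $-(\sigma+d)$ and $\sigma-d$. Hence $|d|<\sigma$, and neither branch ends while $\sigma\le\pi/2$. Since $\sigma$ increases with $y$ and $\sigma\ge y-a$, we may use $\sigma\in(0,\pi/2]$ as a parameter. Differentiating the passage times gives
$$\frac{dy}{d\sigma}=\frac{(1-q^2)\sin\sigma}{\cos d},\qquad \frac{dw}{d\sigma}=-\cot\sigma\tan d. \tag{3}$$
The first derivative is at most $\sin\sigma$. By the second equation, $w$ moves towards $\phi(y)$, starting from $\phi(a)$. Therefore
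$$0<y-a\le1-\cos\sigma,\qquad w\in\phi([a,y]). \tag{4}$$

If $a<a'<y$, then $Y_a$ passes $a'$ once before and once after the time $-\phi(a')$. So $Y_a<Y_{a'}$, and the two excursions have different values of $\sigma$ at a common level. By (4) and continuous dependence, $a\mapsto y$ is thus a homeomorphism of $\mathbb R$ for each $\sigma$. This defines a continuous function $w=W(\sigma,y)$.

Let $Y(s;s_0,y)$ be the flow of (2). Then
$$Y(\sigma-W;-\sigma-W,y)=y.$$
With $J=\partial Y/\partial y>0$, the derivative of the left side with respect to $W$ is $-\sin(\sigma-d)-J\sin(\sigma+d)<0$. Hence $W\in\mathcal C^1$, and
$$W_\sigma=\frac{\sin(\sigma-d)-J\sin(\sigma+d)}{\sin(\sigma-d)+J\sin(\sigma+d)},\qquad W_y=\frac{J-1}{\sin(\sigma-d)+J\sin(\sigma+d)}.$$
Eliminating $J$ and using $d_\sigma=W_\sigma$ gives
$$W_y=\frac{1-W_\sigma}{2\sin(\sigma+d)}-\frac{1+W_\sigma}{2\sin(\sigma-d)}=-\frac{\partial_\sigma(q\sin^2\sigma)}{(1-q^2)\sin^2\sigma}.$$
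Equivalently,
$$W_y\sin^2\sigma=-\partial_\sigma\big(\sin^2\sigma\operatorname{artanh}q\big)-f(q)\sin2\sigma, \tag{5}$$
where $f(q)=q/(1-q^2)-\operatorname{artanh}q=\tfrac23q^3+\mathcal O(q^5)$.

Denote these quantities by $W_-,d_-,q_-$. Let $W_+,d_+,q_+$ be those of $\check\phi$, evaluated at $-y$. They describe excursions to the right of $y$. For $\sigma_0\in(0,1/2]$, define
$$D=(W_--W_+)\big|_{\sigma=\pi/2},\qquad \Lambda=\int_{\sigma_0}^{\pi/2}(W_-+W_+)\sin^2\sigma\,d\sigma,\qquad M=2\int_{\sigma_0}^{\pi/2}\sin^2\sigma\,d\sigma\ge1.$$
Put $G=\operatorname{artanh}q_--\operatorname{artanh}q_+$ and $\tilde D=G(\pi/2,\cdot)$. Then $\tilde D$ has the sign of $D$, and $|\tilde D|\ge|D|$. Integrating (5) and its reflection yields the exact *balance law*
$$\Lambda'+\tilde D=G(\sigma_0,\cdot)\sin^2\sigma_0-\int_{\sigma_0}^{\pi/2}\big(f(q_-)-f(q_+)\big)\sin2\sigma\,d\sigma. \tag{6}$$
By (4), $\Lambda/M$ is an average of nearby values of $\phi$. The sign of $D$ will determine in which direction solutions can pass. The right side of (6) therefore measures how far the LD are from descending this average.

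## 3 Main Results

### 3.1 Reversal of the Learning Dynamics

The first theorem shows that a small ripple can select the limit of the LD.

**Theorem 1.** Suppose that *A1* holds, and let $B>0$, $\Gamma\ge1$. There is $C=C(g_1,g_2,B,\Gamma)$ with the following property. Let $F_0\in\mathcal C^1$ satisfy $\|F_0\|\le B$ and $\|F_0'\|\le\beta$, let $x^\dagger\in\mathbb R$, and let $0<\beta^2T_0\le1/C$. Then there is $F\in\mathcal C^1$ with
$$\|F-F_0\|\le C\beta^{1/2}T_0^{1/4},\qquad [F-F_0]_{1/4}\le C\beta^{1/4}, \tag{7}$$
such that for every $T\in[T_0/\Gamma,T_0]$:

1. $x(T)-x(0)$ has the sign of $x^\dagger-x(0)$ whenever $|x(0)-x^\dagger|\ge C\sqrt T$;
2. every solution of (1) converges to a $T$-periodic solution within distance $C\sqrt T$ of $x^\dagger$.

The proof is given in Appendix 6.1. The ripple resembles a sawtooth, with a narrow well next to a narrow peak in each period. This pair acts as a gate, which is closed while the dither changes direction. At both ends of its swing, the state is shifted towards a gate, and both shifts point the same way.

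By the first statement, the function $L_\omega$ of [1] has no local minima away from $x^\dagger$. All distant local minima of $F$ are indeed evened out. Nevertheless, $x^\dagger$ is arbitrary, although every average of $F$ over the dither range is uniformly close to $F_0$.

**Remark 1.** The objective in Theorem 1 depends on $T_0$, and its derivative is of order $T_0^{-3/4}$. There is thus no conflict with [1] or [4], whose error constants depend on derivatives of $F$. The theorem shows that such a dependence on the regularity of $F$ cannot be removed.

### 3.2 Sharp Bounds on the Ascent

Next we bound how far any solution can climb. Let
$$h_T=\sup\{|F(x)-F(x')|:\ |x-x'|\le\sqrt T\}.$$
In the following theorems, $x_i=x(t_i)$ for an arbitrary solution of (1) and arbitrary times $t_1\le t_2$. The constant $C$ depends only on $g_1,g_2,B$.

**Theorem 2.** Suppose that *A1* and *A2* hold. Then, for every $T>0$,
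$$F(x_2)-F(x_1)\le Ch_T+C\,\frac{h_T^2}{\sqrt T}\,|x_2-x_1|. \tag{8}$$

The proof is given in Appendix 6.2. Together with Theorem 1, this determines the order of the least ripple height that causes an ascent.

**Corollary 1.** Suppose that *A1* holds. Let $F_0\in\mathcal C^1$ be bounded and Lipschitz, with $F_0(b)>F_0(a)$. Let $\delta^*(T)$ be the infimum of $\|F-F_0\|$ over all $F\in\mathcal C^1$ for which some solution travels from $a$ to $b$. Then $\delta^*(T)\asymp T^{1/4}$ as $T\to0$.

*Proof.* For the upper bound, apply Theorem 1 with $x^\dagger$ beyond $b$. For the lower bound, let $\delta=\|F-F_0\|\le1$. The left side of (8) is at least $F_0(b)-F_0(a)-2\delta$, while $h_T\le2\delta+\|F_0'\|\sqrt T$. This forces $\delta\ge cT^{1/4}$ for small $T$. ∎

The ripples of Theorem 1 are bounded in the $1/4$-Hölder norm. The next theorem shows that this exponent is optimal too.

**Theorem 3.** Suppose that *A1* and *A2* hold, and that $[F]_\alpha\le B$ for some $\alpha\in[1/4,1]$. Then, for $T\le1/2$,
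$$F(x_2)-F(x_1)\le CT^{\alpha/2}+CT^{2\alpha-1/2}(\log T)^2\,|x_2-x_1|. \tag{9}$$

The proof is given in Appendix 6.3.

**Corollary 2.** Suppose that *A1* holds and $\alpha\in(0,1]$. Let $\mathrm{Asc}_\alpha(T)$ be the supremum of $F(x_2)-F(x_1)$ over all $F\in\mathcal C^1$ with $\|F\|\le1$ and $[F]_\alpha\le1$, and all solutions and times $t_1\le t_2$ with $|x_2-x_1|\le1$. Then
$$\lim_{T\to0}\mathrm{Asc}_\alpha(T)=0\quad\Longleftrightarrow\quad\alpha>\tfrac14.$$

*Proof.* For $\alpha>1/4$, use (9). For $\alpha\le1/4$, apply Theorem 1 to $F_0=\beta\sin x$ and $x^\dagger=\pi/2$, with a small fixed $\beta$. By (7), $F$ is admissible for all small $T$. The solution starting at $0$ passes $1$, so $\liminf_{T\to0}\mathrm{Asc}_\alpha(T)\ge\beta\sin1$. ∎

**Remark 2.** Theorems 2 and 3 limit ascent. They do not assert convergence to a global minimizer, since the LD may still be trapped.

### 3.3 Square-Wave Dithers

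The formula of [1] covers sinusoids as well as the square waves studied in [15]. With respect to ripples, the two behave differently.

**Theorem 4.** Suppose that *A1* and *A2* hold, and that $g_1-g_2$ has no zero in $[-B,B]$. Let $u_1=\sqrt\omega\operatorname{sgn}\sin\omega t$ and $u_2=\sqrt\omega\operatorname{sgn}\cos\omega t$. Then, for every $T>0$,
$$F(x_2)-F(x_1)\le Ch_T.$$

The proof is given in Appendix 6.4. Here the ascent cannot accumulate with distance, and any positive Hölder exponent makes it vanish as $T\to0$.

## 4 Examples

We consider the system simulated in [1],
$$\dot x=F(x)u_1(t)-a\,u_2(t),\qquad a>0,$$
for which $[g_1,g_2]=a$.

**Example 1.** Let $F_0\in\mathcal C^1$ be bounded and Lipschitz, with $F_0(x)=x^2/2$ on $[-3,3]$, and let $x^\dagger=1.8$. For small $T_0$, a single ripple of height $\mathcal O(T_0^{1/4})$ makes the LD run from $0$ up to a neighborhood of $1.8$, for all $T\in[T_0/1000,T_0]$. The first experiment of [1] then runs backwards.

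**Example 2.** Let $F_0(x)=-\cos x$, $a=5$ and $x^\dagger=\pi$. With sinusoids and the ripple of Theorem 1, all solutions approach a neighborhood of the global maximizer $\pi$ of $F_0$. With square waves and the same objective, no solution ever increases $F$ by more than $\mathcal O(T_0^{1/4})$.

## 5 Summary

Scalar ES with sinusoidal dithers can rectify a ripple instead of averaging it. An ascent of fixed size requires ripple height of order $T^{1/4}$, and it is compatible with a uniform $\alpha$-Hölder bound exactly for $\alpha\le1/4$. Square waves avoid the effect under the condition of Theorem 4. The optimal constants, other dither shapes and dynamic plants are not treated here.

## 6 Appendix

### 6.1 Proof of Theorem 1

The proof has five parts. We define the ripple, introduce a comparison equation, follow a solution through a forward and a backward sweep, and return to the original coordinates.

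**1) The ripple.** Fix $\mu\in(0,1/20]$. For small $\nu>0$, choose a smooth, odd, $1$-periodic function $\varrho$ which vanishes near $0$ and satisfies

- $0\le\varrho\le1$ on $[0,\frac12]$ and $\varrho(\nu)=1$;
- $\varrho=\frac12$ on $[2\nu,\frac12-\nu]$ and $\varrho\le\frac12$ on $[\frac12-\nu,\frac12]$.

Put $\rho(y)=h\varrho(y/p)$. It has *peaks* $\rho=h$ at $(j+\nu)p$ and *wells* $\rho=-h$ at $(j-\nu)p$, $j\in\mathbb Z$. Each period $[jp,(j+1)p]$ consists of an upper *plateau* $\rho=h/2$, then a lower plateau $\rho=-h/2$, and *layers* of total length $6\nu p$.

*Claim.* There are $\nu,h_0>0$, depending only on $\mu$, such that $P(y)>y$ for all $y$ whenever
$$\phi=\phi_0+\rho,\qquad h\le h_0,\qquad \mu h^2\le p\le h^2/20,\qquad \|\phi_0'\|\le\lambda:=\nu h^2.$$

We use $\tau=s+\phi_0(y)$ as time along a solution. Then
$$\frac{dy}{d\tau}=\frac{\sin(\tau+\rho(y))}{\chi},\qquad \chi=\frac{d\tau}{ds}\in[1-\lambda,1+\lambda]. \tag{10}$$
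It suffices to deduce from (10) that
$$y|_{\tau=h}\ge-2\nu p\quad\Longrightarrow\quad y|_{\tau=2\pi+h}\ge(1-2\nu)p. \tag{11}$$
Indeed, by periodicity every solution is then unbounded above, which excludes $P(y)\le y$.

**2) A comparison equation.** Below, $o(\cdot)$ refers to $\nu\to0$ with $\mu$ fixed, uniformly in $h$ and $p$. Put
$$\eta=\nu^{1/4},\quad \tau_0=(1+\eta)h,\quad \tau_1=\pi-\tau_0,\quad z=-\cos(\tau+h/2),\quad z_i=z(\tau_i).$$
For $\tau\in[\tau_0,\tau_1]$, equation (10) reads $dz/dy=\chi\,m(z,\rho(y))$, where
$$m=\frac{\sin(\tau+h/2)}{\sin(\tau+\rho)},\qquad m_z=\frac{\sin(\rho-h/2)}{\sin^2(\tau+\rho)\sin(\tau+h/2)}. \tag{12}$$
Extend $m$ constantly in $z$ beyond $z_0$ and $z_1$. With $\Omega(z)=h\big(h^2+\operatorname{dist}(z,\{z_0,z_1\})\big)^{-3/2}$, we have
$$c\le m\le C/\eta,\qquad |m_z|\le C\eta^{-2}\Omega,\qquad \int\Omega\,dz\le C.$$
On the plateaus, these bounds hold without the factors involving $\eta$.

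For any function $\zeta$ with $\zeta'\ge c$, the suprema of $\Omega(\zeta(y))$ over the periods sum to at most $Ch(h^{-3}+p^{-1}h^{-1})\le C/p$. Hence
$$\int|m_z(\zeta,\rho)|\,dy\le C,\qquad \int_{\text{layers}}|m_z(\zeta,\rho)|\,dy\le C\nu\eta^{-2}=o(1). \tag{13}$$

Consider the equation $Z'=m(Z,\rho(y))$. Suppose that a forcing term is added which keeps the slope above $c$. By (13) and Gronwall's inequality, the solution changes by at most $C$ times the supremum of the primitive of that term. Initial errors are likewise amplified by at most $C$. Therefore each of the following modifications changes a solution by $o(p)$ on bounded intervals.

(i) Multiplying $m$ by $1\pm\lambda$. The primitive is $\mathcal O(\lambda)=o(p)$.

(ii) Shifting the initial point or the evaluation point by $o(p)$. The integral of $m$ over such a stretch is $o(p)+\mathcal O(\nu p/\eta)$.

(iii) Exchanging the profiles $\rho(y+p/2)$ and $\rho(-y)$. They have the same distribution over a period and differ on a set of length at most $8\nu p$ per period. So
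$$\Psi(z,y)=\int_0^y\big[m(z,\rho(-t))-m(z,\rho(t+p/2))\big]dt$$
is $p$-periodic in $y$, with $|\Psi|\le C\nu p/\eta$ and $|\Psi_z|\le C\nu p\eta^{-2}\Omega$. Along an increasing solution, the primitive of the forcing is $\Psi-\int\Psi_z\,dz=o(p)$.

Let $Z$ and $\tilde Z$ be the solutions with $Z(0)=z_0$ and $\tilde Z(p/2)=z_0$. Since $m=1$ on upper plateaus, both increase by $p/2+o(p)$ over each interval $[jp,jp+p/2]$. In particular, $(Z-\tilde Z)(p/2)=p/2+o(p)$.

The logarithmic derivative of $Z-\tilde Z$ is the mean of $m_z$ between the two solutions. By (12), it is nonpositive on all plateaus. For $y\in[p/2,h^2]$, both solutions lie in $[z_0,z_0+Ch^2]$, where $\tau\le Ch$. So it is at most $-ch^{-2}$ on the lower plateaus of this interval, which have total length at least $ch^2$. With (13), we obtain
$$(Z-\tilde Z)(y)\le e^{-c}\,p/2+o(p)\qquad\text{for }y\ge h^2, \tag{14}$$
where $c$ does not depend on $\nu$.

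**3) The forward sweep.** Assume the left side of (11). The solution is nondecreasing for $\tau\in[h,\pi-h]$. Let $z^+$ solve $z'=(1+\lambda)m(z,\rho)$ with $z^+(-2\nu p)=z_0$. Let $N$ be the largest integer with $z^+((N+2\nu)p)\le z_1$, and put $y^*=(N+1)p$. Then $y^*\asymp1$.

By comparison, $y\ge(N+2\nu)p$ at time $\tau_1$, and thus at time $\pi-h$. Maximality of $N$, together with (i) and (ii), gives
$$Z(y^*)\ge z_1-o(p). \tag{15}$$

Between $(N+2\nu)p$ and the next well $y^*-\nu p$, we have $\rho\le h/2$. For $\tau\in[\pi-h,\pi-h/2]$, the velocity there is at least $\frac12\sin(\tau+h/2)$. Its integral is $\frac12(1-\cos(h/2))\ge p$, so the solution reaches the well. The velocity at a well is positive until $\tau=\pi+h$. Hence $y\ge y^*-\nu p$ at that time.

**4) The backward sweep.** We show that $y>\nu p$ at time $2\pi-h$. Suppose not. Put $u=y^*-y$, and measure time by $\tau-\pi$. Then $u$ satisfies (10) with the profile $\rho(-u)$.

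On each of the intervals $[h,\tau_0]$ and $[\tau_1,\pi-h]$, it moves by at most $6\eta h^2$. With $u_0=\nu p+6\eta h^2=o(p)$, we thus have $u(\tau_0)\le u_0$ and $u(\tau_1)\ge y^*-u_0$. Compare with the solution of $z'=(1-\lambda)m(z,\rho(-u))$, $z(u_0)=z_0$. By (i)–(iii),
$$z_1\ge\tilde Z(y^*+p/2)-o(p)\ge\tilde Z(y^*)+p/2-o(p).$$
For small $\nu$, this contradicts (14) and (15).

The velocity at the peak $\nu p$ is positive for $\tau\in(2\pi-h,2\pi+h]$, so the solution stays to its right. On $[\nu p,(1-2\nu)p]$ we have $\rho\ge-h/2$. For $\tau\in[2\pi+h/2,2\pi+h]$, the velocity there is at least $\frac12\sin(\tau-h/2)$, whose integral is again at least $p$. This proves (11) and the claim.

**5) The original coordinates.** Put $\omega_0=2\pi/T_0$ and
$$\mu=\frac1{20\sqrt\Gamma},\qquad h=C_1\beta^{1/2}T_0^{1/4},\qquad p_0=\frac{\mu h^2}{\sqrt{\omega_0}}.$$
Define $X$ and $F$ by
$$F(X(\xi))=\Theta^{-1}\big(\Theta(F_0(X(\xi)))+h\varrho(-|\xi|/p_0)\big),\qquad X'=R(F(X)),\qquad X(0)=x^\dagger.$$
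Substituting the first equation into the second gives an ordinary differential equation for $X$. If $\beta^2T_0$ is small, it is well defined, $\|F\|\le B+1$, and $X$ is a bi-Lipschitz $\mathcal C^1$ diffeomorphism. Thus $F\in\mathcal C^1$, with
$$\|F-F_0\|\le Ch,\qquad \|(F-F_0)'\|\le C(\beta+h/p_0)\le Ch/p_0.$$
Interpolation gives $[F-F_0]_{1/4}\le Chp_0^{-1/4}$. As $p_0\asymp\beta T_0$, this proves (7).

For $\omega\in[\omega_0,\Gamma\omega_0]$, the normal form has $y=\sqrt\omega\,\xi$ and $\phi(y)=\phi_0(y)+h\varrho(-|y|/p)$. Here $p=\sqrt\omega\,p_0\in[\mu h^2,h^2/20]$, and $\|\phi_0'\|\le C\beta\sqrt{T_0}\le\nu h^2$ if $C_1$ is large.

The claim and its reflection give $P(y)>y$ for $y\le-2\pi$ and $P(y)<y$ for $y\ge2\pi$. Since $P$ is increasing, every orbit converges monotonically to a fixed point in $(-2\pi,2\pi)$. Both statements follow. ∎

### 6.2 Proof of Theorem 2

Let $h$ be the supremum of the oscillation of $\phi$ over unit intervals, so that $h\le Ch_T$. We may assume $0<h\le1/4$, since otherwise (8) is trivial by *A2*. By (4), $|d_\pm|\le h$. Let a solution travel from $y_1$ to $y_2$. By reflection, we may assume $y_2\ge y_1$.

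**1) The sign of $D$.** We show that
$$D>0\quad\text{on }[y_1+\pi,\,y_2-\pi). \tag{16}$$
Suppose that $D(y)\le0$ at such a point, and put $w_\pm=W_\pm(\pi/2,y)$. The left excursion $Y_-$ equals $y$ at the times $s_0=-w_--\pi/2$ and $s_0+\pi$. The right excursion $Y_+$ equals $y$ at $s_1=\pi/2-w_+$ and $s_1+\pi$, and exceeds $y$ in between.

Since $s_1\le s_0+\pi\le s_1+2h$, we have $Y_-\le Y_+$. The velocity at the level $y$ is negative on $[s_1+\pi,s_0+2\pi]$, so
$$Y_-(s_0+2\pi)\le Y_+(s_0+2\pi)\le y=Y_-(s_0).$$
Hence $Y_-(s+2\pi)\le Y_-(s)$ for all $s$. Moreover, $|Y_--y|\le\pi$ on $[s_0,s_0+2\pi]$. After a time shift by a multiple of $2\pi$, the given solution starts in this interval at $y_1\le y-\pi$. It therefore stays below $Y_-\le y+\pi<y_2$, a contradiction.

**2) The estimate.** Take $\sigma_0=2h$. For $\sigma\ge\sigma_0$, we have $|q_\pm|\le\min\{0.6,Ch/\sigma\}$. The right side of (6) is thus at most
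$$Ch^2+C\int_{2h}^{\pi/2}h^3\sigma^{-2}d\sigma\le Ch^2.$$
So $\Lambda'\le Ch^2$ on the interval in (16). Since $|\Lambda/M-\phi|\le h$, it follows that
$$\phi(y_2)-\phi(y_1)\le Ch+Ch^2(y_2-y_1).$$
This is (8) in the coordinates of (2). ∎

### 6.3 Proof of Theorem 3

For small $T$, we have $[\phi]_{1/4}\le\epsilon:=CT^{\alpha/2}$. For the remaining $T$, (9) is trivial by *A2*. Put $\mathcal L=\log(1/\epsilon)$. It suffices to prove, for small $\epsilon$ and a solution traveling from $y_1$ to $y_2=y_1+H$ with $H\ge10$, that
$$\phi(y_2)-\phi(y_1)\le C\epsilon+C\epsilon^4\mathcal L^2H. \tag{17}$$

**1) Periodization.** Multiply $\phi'$ by a cutoff with bounded derivative, supported in $(y_1,y_2)$ and equal to one on $[y_1+1,y_2-1]$. Extend the product periodically, and take the primitive which agrees with $\phi$ on $[y_1+1,y_2-1]$. By integration by parts, its seminorm is $\mathcal O(\epsilon)$, and its increment over a period is $\Delta=\phi(y_2)-\phi(y_1)+\mathcal O(\epsilon)$.

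Property (16) persists, since $D(y)$ depends only on $\phi$ on $[y-1,y+1]$. After enlarging $\epsilon$ by a constant factor, we may therefore assume
$$\phi\in\mathcal C^1,\qquad [\phi]_{1/4}\le\epsilon,\qquad \phi(y+H)=\phi(y)+\Delta. \tag{18}$$
We write $\oint$ and $\|\cdot\|_1$ for the integral and the $L^1$ norm over one period. By (4),
$$|d_\pm|\le\epsilon\sigma^{1/2},\qquad |q_\pm|\le\tfrac\pi2\epsilon\sigma^{-1/2}. \tag{19}$$
We take $\sigma_0=16\epsilon^2$, so that $|q_\pm|\le1/2$ for $\sigma\ge\sigma_0$.

**2) The cubic term.** Let $\kappa(u)=(1-u)/\sqrt{u(2-u)}$, so that $\kappa(1-\cos\sigma)=\cot\sigma$. Define the averages
$$K_\sigma v(y)=\frac1{\sin\sigma}\int_0^{1-\cos\sigma}v(y-1+\cos\sigma+u)\,\kappa(u)\,du,$$
and put
$$K=K_{\pi/2},\qquad A_\sigma v=K_\sigma v-v,\qquad \mathcal Q[v]=\int_{\sigma_0}^{\pi/2}\frac{\cos\sigma}{\sin^2\sigma}\oint(A_\sigma v)^3\,dy\,d\sigma.$$
By Lemma 1 below, $d_-=A_\sigma\phi+\mathcal O(\epsilon^2)$. With (19), this gives
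$$f(q_-)\sin2\sigma=\frac43\frac{\cos\sigma}{\sin^2\sigma}(A_\sigma\phi)^3+\mathcal O(\epsilon^4/\sigma).$$
The reflected statement holds for $q_+$. By (16) and $|\tilde D|\le C\epsilon$, we also have $\oint\tilde D\ge\|D\|_1-C\epsilon$. Integrating (6) over one period yields
$$M\Delta+\|D\|_1\le\tfrac43\big(|\mathcal Q[\phi]|+|\mathcal Q[\check\phi]|\big)+C\epsilon+C\epsilon^4\mathcal LH.$$
Reflection preserves $\|D\|_1$. So Lemma 2 below bounds both $|\mathcal Q[\phi]|$ and $|\mathcal Q[\check\phi]|$ by $\frac14\|D\|_1+C\epsilon^4\mathcal L^2H$. The terms with $\|D\|_1$ are absorbed on the left, and (17) follows. ∎

### 6.4 Proof of Theorem 4

After a time shift by $T/2$ if necessary, $g_1-g_2>0$ on $[-B,B]$. The four quarter periods apply the vector fields $g_1+g_2$, $g_1-g_2$ and their negatives, in this order. Choose a coordinate $y$ with
$$dx/dy=\tfrac14\sqrt\omega\,T\,(g_1-g_2)(F)\asymp\sqrt T.$$
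The second quarter is then the map $V(y)=y+1$. The first is the time-one map $U(y)=y+e(y)$ of $y'=Q(F)$, where
$$Q=\frac{g_1+g_2}{g_1-g_2},\qquad Q'=\frac{2[g_1,g_2]}{(g_1-g_2)^2}>0.$$
The period map is $P=V^{-1}U^{-1}VU$. Hence $P(y)-y$ has the sign of $VU(y)-UV(y)=e(y)-e(y+1)$.

Let a solution travel from $y_1$ to $y_2>y_1$. Solutions move by at most $C$ per period and do not cross, so $P(y)>y$ on $[y_1+C,y_2-C]$. If this interval has length less than one, the assertion is immediate. Otherwise, telescoping gives points $y_i'$ within distance $C$ of $y_i$ with $e(y_1')>e(y_2')$.

Each $e(y_i')$ is a time average of $Q(F)$ near $y_i'$, and $Q$ is increasing. So there are points $x_i'$ within distance $C\sqrt T$ of $x_i$ with $F(x_1')>F(x_2')$. This gives the assertion. For $y_2<y_1$, the same argument applies with $P(y)<y$. ∎

### 6.5 Auxiliary Lemma 1

**Lemma 1.** Suppose that (18) holds with small $\epsilon$. Then
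$$|W(\sigma,\cdot)-K_\sigma\phi|\le C\epsilon^2\qquad\text{for }\sigma\in[\sigma_0,\pi/2]. \tag{20}$$
Moreover, $[K\phi]_{3/4}\le C\epsilon$ and
$$W(\pi/2,y)=(K\phi)(y+E(y))+r(y), \tag{21}$$
where $E$ and $r$ are $H$-periodic, $|E|+|r|\le C\epsilon^2$, and
$$|E(y)-E(y')|+|r(y)-r(y')|\le C\epsilon^2\big(|y-y'|^{1/2}+\epsilon^2\big). \tag{22}$$

*Proof.* **1) One excursion.** Along the excursion with turning point $a$, put
$$u=y-a,\quad e=1-\cos\sigma-u,\quad V=w\sin\sigma,\quad n=V-\int_0^u\phi(a+t)\kappa(t)\,dt,\quad \bar q=\epsilon u^{-1/4}.$$
By (3) and (19), $0\le de/d\sigma\le q^2\sin\sigma\le C\epsilon^2$. Thus $0\le e\le C\epsilon^2\sigma$ and $2u\le\sigma^2\le C(u+\epsilon^4)$. With primes denoting $d/dy$, (3) gives
$$e'=\frac{\cos d}{1-q^2}-1,\qquad V'=\phi\,\kappa(u+e)+\Xi,\qquad n'=\phi\,\big(\kappa(u+e)-\kappa(u)\big)+\Xi, \tag{23}$$
where $\Xi=\cot\sigma\,\big(\phi e'+(d-\tan d)(1+e')\big)$. Note that $|\kappa^{(j)}(u)|\le Cu^{-1/2-j}$ for $j\le2$.

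Adding a constant to $\phi$ adds the same constant to $w$, so we may assume $\phi(a)=0$. Then $|\phi|,|w|\le\epsilon u^{1/4}$. For $u\le\sigma_0^2$, this gives $n=\mathcal O(\epsilon^4)$. For $u\ge\sigma_0^2$, we have $e'=\mathcal O(\bar q^2)$ and $n'=\mathcal O(\bar q^3)$, and hence
$$V=\mathcal O(u\bar q),\qquad e=\mathcal O(u\bar q^2),\qquad n=\mathcal O(u\bar q^3). \tag{24}$$
If only $|\phi(a)|\le\epsilon u^{1/4}$, then (24) remains valid, because $n$ changes by $\phi(a)\int_u^{u+e}\kappa=\mathcal O(u\bar q^3)$.

Extend $\kappa$ by zero outside $(0,1]$. Splitting the integral at $t=e$ shows that, for any $e\in[0,1]$,
$$\int\epsilon|t|^{1/4}|\kappa(t+e)-\kappa(t)|\,dt\le C\epsilon e^{3/4}\le C(e+\epsilon^4). \tag{25}$$
This proves $[K\phi]_{3/4}\le C\epsilon$. Also,
$$\sin\sigma\,K_\sigma\phi(y)=\int_{-e}^u\phi(a+t)\kappa(t+e)\,dt.$$
By (25), this differs from $V$ by at most $|n|+C(e+\epsilon^4)\le C\epsilon^2\sigma$ for $\sigma\ge\sigma_0$, which proves (20).

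At $\sigma=\pi/2$ we have $a+1=y+e$. Since $\kappa(1)=0$, (21) holds with $E=e$ and $r=n+\mathcal O(\epsilon^5)$. Both are periodic and $\mathcal O(\epsilon^2)$.

**2) Two excursions.** Let $|a-a'|\le\ell$ with $\sigma_0^2\le\ell\le1/10$, keep $\phi(a)=0$, and put $q_*=\epsilon\ell^{-1/4}\le1$. Denote by $\delta$ the difference between the two excursions at the same level $y\ge a+2\ell$. The value $\phi(y)$ is common to both. From $1-\cos\sigma=u+e$ and $d=V/\sin\sigma-\phi$, we get
$$|\delta\sigma|\le Cu^{-1/2}(\ell+|\delta e|),\qquad |\delta d|\le Cu^{-1/2}\big(|\delta V|+\bar q(\ell+|\delta e|)\big).$$
On the convex region $\sigma_0\le\sigma\le\pi/2$, $|d|\le\epsilon\sqrt\sigma$, differentiation in $\sigma$ or $d$ multiplies the bounds $e'=\mathcal O(\bar q^2)$ and $\Xi=\mathcal O(\bar q^3)$ by $1/\sigma$ or $1/(\sigma\bar q)$, respectively. The mean value theorem and (23) give
$$\begin{aligned}
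|\delta V'|&\le Cu^{-1}\big(\bar q(\ell+|\delta e|)+\bar q^2|\delta V|\big),\\
|\delta e'|&\le Cu^{-1}\big(\bar q^2(\ell+|\delta e|)+\bar q|\delta V|\big),\\
|\delta n'|&\le Cu^{-1}\big(\bar q^3\ell+\bar q|\delta e|+\bar q^2|\delta V|\big).
\end{aligned}$$
The initial values at $y=a+2\ell$ are bounded by (24), and $\int_\ell^\infty\bar q^j\,du/u\le Cq_*^j$ for $j=1,2,3$. Gronwall's inequality first gives $|\delta V|+|\delta e|\le C\ell q_*$. The last two lines then give
$$|\delta e|+|\delta n|\le C\ell q_*^2=C\epsilon^2\ell^{1/2}.$$

When one excursion reaches $u+e=1$, the other does so within a further distance $C\ell$, since $(u+e)'\ge1$. On this stretch, $e$ and $n$ change by $\mathcal O(\epsilon^2\ell)$.

This proves (22) with $|a-a'|$ in place of $|y-y'|$; the case $|a-a'|>1/10$ is covered by the supremum bounds. Finally, $|a-a'|\le|y-y'|+|E(y)-E(y')|$ now implies $|a-a'|\le2|y-y'|+C\epsilon^4$. ∎

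### 6.6 Auxiliary Lemma 2

**Lemma 2.** Suppose that (18) holds with small $\epsilon$. Then
$$|\mathcal Q[\phi]|\le\tfrac14\|D\|_1+C\epsilon^4\mathcal L^2H.$$

*Proof.* The idea is that, when $D$ is small, moving across one swing shifts the phase of each Fourier mode by about $\pm\pi/2$. The three shifts in a cubic term cannot cancel.

If $[v]_{1/4},[\tilde v]_{1/4}\le C\epsilon$, then $|A_\sigma v|,|A_\sigma\tilde v|\le C\epsilon\sigma^{1/2}$. Hence
$$|\mathcal Q[v]-\mathcal Q[\tilde v]|\le C\epsilon^2\mathcal L\,\sup_\sigma\|A_\sigma(v-\tilde v)\|_1. \tag{26}$$

**1) The phase.** The operator $K$ multiplies $e^{i\xi y}$ by $k(\xi)=e^{-i\xi}\int_0^1e^{i\xi u}\kappa(u)\,du$. The reflected operator $\check K$ has symbol $\bar k$. For $\xi>0$, deform the contour to the rays $u=it$ and $u=1+it$, as in Hankel's representation of Bessel functions. This gives
$$k=e^{-i\xi}b-b_0,\qquad b=e^{i\pi/4}\int_0^\infty\frac{e^{-\xi t}\gamma(t)}{\sqrt{2t}}\,dt,\qquad b_0=\int_0^\infty\frac{te^{-\xi t}}{\sqrt{1+t^2}}\,dt, \tag{27}$$
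where $\gamma(t)=(1-it)/\sqrt{1-it/2}$. Since $\gamma(0)=1$ and
$$|\gamma'(t)|=\frac{\sqrt{9+t^2}}{4(1+t^2/4)^{3/4}}\le\frac34,$$
we obtain
$$\big|e^{-i\pi/4}\sqrt{2\xi/\pi}\;b(\xi)-1\big|\le\frac3{8\xi}.$$
For $\xi\ge2$, differentiation under the integrals gives $|b^{(j)}|\le C_j\xi^{-1/2-j}$ and $|b_0^{(j)}|\le C_j\xi^{-2-j}$.

Extend $b,b_0$ to $\xi<0$ by conjugation. For $|\xi|\ge2$, write $b/\bar b=e^{i\vartheta}$, where $|\vartheta-\frac\pi2\operatorname{sgn}\xi|\le2\arcsin\frac3{16}<0.4$. Three nonzero frequencies with sum zero do not all have the same sign. Therefore
$$\xi_1+\xi_2+\xi_3=0,\ \ |\xi_j|\ge2\quad\Longrightarrow\quad 0.3\le\Big|\sum_j\vartheta(\xi_j)\Big|\le2.8. \tag{28}$$

**2) Frequency truncation.** We identify symbols with their convolution operators. Let $\Pi_0$ be smooth and even, equal to one on $[-2,2]$ and supported in $[-3,3]$. For $\ell_0\in[\epsilon^4,1/2]$, put
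$$\Pi(\xi)=\Pi_0(\ell_0\xi)-\Pi_0(\xi),\qquad v_n=e^{in\vartheta}\Pi\phi,\quad n\in\mathbb Z.$$
The $v_n$ are real $H$-periodic trigonometric polynomials. From now on, $C_n$ and $\mathcal O_n$ involve constants growing at most polynomially in $|n|$.

We use dyadic decomposition. If a symbol is supported in $|\xi|\asymp\lambda$ and its derivatives of order $j\le3$ are $\mathcal O_n(\lambda^{s-j})$, integration by parts bounds its kernel by
$$C_n\lambda^{s+1}(1+\lambda|u|)^{-3}. \tag{29}$$
The kernel also has mean zero. Thus the dyadic pieces of $v_n$ are $\mathcal O_n(\epsilon\lambda^{-1/4})$, with derivatives $\mathcal O_n(\epsilon\lambda^{3/4})$. Summation gives $[v_n]_{1/4}\le C_n\epsilon$.

The high-frequency part of $\phi-v_0$ is $\mathcal O(\epsilon\ell_0^{1/4})$. For the low-frequency part, note that
$$k-\bar k=-2i\int_0^{\pi/2}\sin(\xi\cos t)\cos t\,dt$$
has a simple zero at $0$ and no other zero in $[-3,3]$. So $i\xi\Pi_0/(k-\bar k)$ is smooth and compactly supported. With (20), this gives
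$$\|A_\sigma\Pi_0\phi\|_1\le\|(\Pi_0\phi)'\|_1\le C\|(K-\check K)\phi\|_1\le C\|D\|_1+C\epsilon^2H.$$
By (26),
$$|\mathcal Q[\phi]-\mathcal Q[v_0]|\le C\mathcal E,\qquad \mathcal E:=\epsilon^2\mathcal L\Big(\ell_0^{-1/2}\|D\|_1+\big(\epsilon^2\mathcal L+\epsilon\ell_0^{1/4}\big)H\Big). \tag{30}$$

**3) Comparing the two ends of a swing.** Let $S=A_\sigma e^{in\vartheta}\Pi/\bar b$. Its kernel $\psi$ has mean zero and satisfies, uniformly in $\sigma$,
$$\int|\psi|\le C_n\ell_0^{-1/2},\qquad \int|u|^{1/2}|\psi(u)|\,du\le C_n\mathcal L. \tag{31}$$
Without the factor $A_\sigma$, this follows by summing (29) with $s=1/2$. To include it, note that the kernel $k_\sigma$ of $K_\sigma$ is a probability density, monotone on its support in $[0,\sigma^2]$. Its mass on any interval of length $|u|$ is at most $C|u|^{1/2}/\sigma$. Hence
$$\int|t|^{1/2}|k_\sigma(t-u)-k_\sigma(t)|\,dt\le(\sigma+|u|^{1/2})\min\{2,C|u|^{1/2}/\sigma\}\le C|u|^{1/2}.$$
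So convolution with $k_\sigma$ preserves (31) for kernels of mean zero.

By (21) and its reflection,
$$D(y)=(K\phi)(y+E_-(y))-(\check K\phi)(y+E_+(y))+r_-(y)-r_+(y),$$
where $E_\pm,r_\pm$ satisfy the bounds of Lemma 1. Apply $S$ to this identity. By (22) and (31), $Sr_\pm=\mathcal O_n(\epsilon^2\mathcal L)$.

In the other two convolutions, replace $E_\pm(y-u)$ by $E_\pm(y)$. Denoting their difference by $\delta E$, the error is at most
$$C\int|\psi|\,\epsilon|\delta E|^{3/4}\,du\le C\int|\psi|\,(|\delta E|+\epsilon^4)\,du\le C_n\epsilon^2\mathcal L.$$
By (27),
$$SK\phi=(A_\sigma v_{n+1})(\cdot-1)-Sb_0\phi,\qquad S\check K\phi=(A_\sigma v_n)(\cdot+1)-Sb_0\phi.$$
The common term $Sb_0\phi$ has derivative $\mathcal O_n(\epsilon)$, by (29) with $s=-1/2$. It therefore cancels up to $\mathcal O_n(\epsilon^3)$, and we arrive at
$$(A_\sigma v_{n+1})(y-1+E_-(y))-(A_\sigma v_n)(y+1+E_+(y))=SD(y)+\mathcal O_n(\epsilon^2\mathcal L). \tag{32}$$

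**4) Removing the shifts.** For $H$-periodic $g$ with $\|g\|+[g]_{1/4}\le1$ and $E=E_\pm$, we claim that
$$\Big|\oint g(y+E(y))\,dy-\oint g\,dy\Big|\le C\epsilon H. \tag{33}$$
By mollification at the dyadic scales $\ell\in[\epsilon^4,1]$, write $g=\sum_\ell g_\ell+\mathcal O(\epsilon)$ with $\|g_\ell\|+\ell\|g_\ell'\|\le C\ell^{1/4}$. By (22), the mollification $E_\ell$ of $E$ at scale $\ell$ satisfies $\|E-E_\ell\|+\ell\|E_\ell'\|\le C\epsilon^2\ell^{1/2}$. Since
$$\oint g_\ell(y+E_\ell)(1+E_\ell')\,dy=\oint g_\ell\,dy,$$
the piece $g_\ell$ contributes at most $C\epsilon^2\ell^{-1/4}H$ to (33). Summation proves the claim.

Now cube the two terms on the left of (32), and integrate their difference over a period. Each term is $\mathcal O_n(\epsilon\sigma^{1/2})$, and $\|SD\|_1\le C_n\ell_0^{-1/2}\|D\|_1$. The shifts are removed by (33), because $g=(A_\sigma v_n)^3$ satisfies $\|g\|+[g]_{1/4}\le C_n\epsilon^3\sigma$. Integration in $\sigma$ then yields
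$$|\mathcal Q[v_{n+1}]-\mathcal Q[v_n]|\le C_n\mathcal E. \tag{34}$$

**5) Non-resonance.** The number $\mathcal Q[v_n]$ is a finite sum over frequency triples as in (28). Each summand depends on $n$ only through the factor $e^{in\sum_j\vartheta(\xi_j)}$. Choose a smooth $2\pi$-periodic function $\sum_nc_ne^{int}$ which equals $1/(1-e^{it})$ for $0.3\le|t|\le2.8$. By (28),
$$\mathcal Q[v_0]=\sum_{n\in\mathbb Z}c_n\big(\mathcal Q[v_n]-\mathcal Q[v_{n+1}]\big).$$
The $c_n$ decay faster than any power of $|n|$. So (30) and (34) give $|\mathcal Q[\phi]|\le C_*\mathcal E$ with an absolute constant $C_*\ge1$. The choice $\ell_0=(4C_*\epsilon^2\mathcal L)^2$ is admissible for small $\epsilon$ and proves the lemma. ∎
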